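# Counting the Defectives in Generalized Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized group testing model of Cheng, Jaggi and Zhou, a pool holding $x$ defectives tests positive with probability $f(x)$, for a known non-decreasing function $f$. Their scheme for identifying $d$ defectives among $n$ items must be told $d$ exactly, and their bound on the cost of finding $d$ is roughly the square of their bound for identification. We ask whether counting really is the harder task. For every monotone $f$ we determine, up to logarithmic factors, how many tests a randomized algorithm needs to count exactly with constant error probability. The answers involve the increments $\delta_z=\arcsin\sqrt{f(z)}-\arcsin\sqrt{f(z-1)}$.

First, adaptive counting takes $\tilde\Theta(d/\max_{z\le d}z\delta_z^2)$ tests. For $n\ge d+2$ this is never more than the optimal cost of identification with $d$ known, up to logarithmic factors, and it can be exponentially less.

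Second, we give a formula for the cost of non-adaptive counting under any promise $a\le d\le b$, provided $n\ge2b$. For a test with threshold $u\le a/2$ the cost is $\tilde\Theta(a/\sqrt u+b-a)$, against $\tilde\Theta(d/u)$ with adaptivity. The upper bound comes from a design that builds reference weights out of the unknown population and calibrates them in the same round of tests in which it uses them.

## I. Introduction

Group testing [1] extracts information about a set of defective items from tests on pools. Cheng, Jaggi and Zhou [2] unified many of its variants by letting the probability of a positive outcome be an arbitrary monotone function $f$ of the number of defectives in the pool. They identify all $d$ defectives, with error probability $\varepsilon$, from $O(H(f)d\log(n/\varepsilon))$ non-adaptive tests, where

$$H(f)=\min_{0\le i<j\le d}\left(\frac{1}{\min\{j-i,\sqrt{i+1},\sqrt{d-j+1}\}}\cdot\frac{j-i}{f(j)-f(i)}\right)^2 .$$

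Their decoder needs the exact value of $d$. They supply it by an adaptive procedure with $O\big((H(f)d)^2\log d\,\log(\frac{\log n}{\varepsilon})\big)$ tests [2, Lemma 3], and describe counting as the harder of the two tasks. We know of no better upper bound, and no lower bound, for general $f$.

For the classical test, which detects whether a pool has any defective, Y. Cheng [3] and Bshouty et al. [4] count exactly with $O(d\log(d/\varepsilon))$ adaptive tests, and [4] gives nearly matching lower bounds for small $\varepsilon$. Approximate counting is studied in [5], [6]. Bshouty, Cheung, Harcos, Hatami and Ostuni [7] treat non-adaptive multiplicative approximation, including with the threshold tests of Damaschke [8]. Work on stochastic thresholds [9] and recent work on threshold tests [10]–[12] concern identification. Two results from decision tree complexity are closer to our threshold example. Posobin [13] computes the majority of $n$ bits from about $2(n/k)\log k$ adaptive majority queries on at most $k$ bits, by removing balanced blocks. For counting bad coins among $n$ with a balance, $O(\log^2n)$ adaptive weighings are known to suffice, and Purdy [14] proved an $\Omega(\sqrt n)$ bound for oblivious decision trees.

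### A. Our contributions

All results are for a known monotone $f$, independent test outcomes and randomized algorithms.

- We give an adaptive counting algorithm that needs no prior information on $d$, and a lower bound that matches it up to logarithmic factors. Its cost is independent of $n$ and is at most $\tilde O(H(f)d)$, in place of $\tilde O((H(f)d)^2)$. For a threshold proportional to $d$ it falls from $\tilde O(d^2)$ to $O(\log^2d)$.
- The same lower bound holds for identification when $n\ge d+2$. So adaptive counting is never harder than identification by more than logarithmic factors.
- We characterize non-adaptive counting under any promise $a\le d\le b$, for $n\ge2b$, up to a power of $\log 2b$. Depending on $f$ and the promise, it can be polynomially cheaper or polynomially more expensive than identification with $d$ known.

Several ingredients are borrowed. We reduce to noiseless tests with several thresholds, as in semi-quantitative group testing [15]. The adaptive scheme combines random hashing, noisy binary search [16], block removal as in [13], and the doubling of reference weights familiar from balance puzzles. Our converse compares sets that differ in one item, as in [4], [6], using a Hellinger inequality of the kind in [17]. The main new ingredient is the self-calibrating non-adaptive design, whose weights satisfy Brown's criterion for complete sequences [18].

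Section II fixes the model and Section III describes the designs. Section IV states the results and Section V explains them. Sections VI–VIII and the appendices contain the proofs.

## II. Problem Formulation

An unknown set $\mathcal D\subseteq\{1,\dots,n\}$ of unknown size $d$ is defective. For a pool $S$ put $Z(S)=|S\cap\mathcal D|$. A test on $S$ is positive with probability $f(Z(S))$, with fresh randomness for each test, including repeated tests of one pool. The function $f:\mathbb Z_{\ge0}\to[0,1]$ is known and non-decreasing, and is the same for all candidate values of $d$.

To *count* is to output $d$, and to *identify* is to output $\mathcal D$. A non-adaptive algorithm chooses all its pools before seeing any outcome. Our upper bounds hold for each fixed $\mathcal D$. Our lower bounds hold even if $\mathcal D$ is uniformly random given its size.

Logarithms are binary. The letters $c,C$ and all implied constants are positive and absolute. The symbols $\tilde O$ and $\tilde\Theta$ refer to fixed error probability and hide powers of $\log2d$ (or $\log2b$) and of the logarithm of the bound.

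We use two standard facts. Write $\pi_{m,q}$ for the mass function of $\mathrm{Bin}(m,q)$.

**Fact 1** (Stirling's formula and Bernstein's inequality). *Let $\sigma^2=mq(1-q)$. Then $\max_y\pi_{m,q}(y)\le C/\sqrt{1+\sigma^2}$. If $mq$ is an integer, it is a mode and $\pi_{m,q}(mq)\ge c/\sqrt{1+\sigma^2}$. For $\xi>0$,*
$$\Pr\big(|\mathrm{Bin}(m,q)-mq|>2\sigma\sqrt\xi+2\xi\big)\le2e^{-\xi}.$$

**Fact 2** (Noisy binary search [16]). *Suppose each look-up in a non-decreasing binary sequence of length $M$ is wrong independently with probability at most $1/3$. Then $O(\log(2M/\eta))$ look-ups find the first $1$, or report that there is none, with error probability at most $\eta$.*

We also use the following consequence of summing the harmonic series. If $e_1\ge\dots\ge e_p\ge0$, then

$$\max_i\, i e_i\ \ge\ \frac{e_1+\dots+e_p}{1+\ln p}. \tag{1}$$

## III. Test Design and Decoding

For $z\ge1$ define the *increment*
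$$\delta_z=\arcsin\sqrt{f(z)}-\arcsin\sqrt{f(z-1)},$$
and put $\delta_0=0$. The increments are non-negative and sum to at most $\pi/2$. The Hellinger affinity between the outcome distributions at $z-1$ and $z$ is

$$\sqrt{f(z-1)f(z)}+\sqrt{(1-f(z-1))(1-f(z))}=\cos\delta_z. \tag{2}$$

Repetition therefore turns a positive increment into a threshold test. The proof is in Appendix A.

**Lemma 1.** *Test a pool $S$ a total of $t$ times. For each $z$ with $\delta_z>0$, the outcomes decide whether $Z(S)\ge z$ with error probability at most $e^{-t\delta_z^2/2}$.*

### A. The adaptive scheme

The subroutine $\mathsf{Count}(z,D,\eta)$ takes a threshold $z$ with $\delta_z>0$, an integer $D\ge z$ that is a tentative upper bound on $d$, and $\eta\le1/2$. It assigns the items independently and uniformly to $\lceil4D^2/\eta\rceil$ ordered cells.

Its basic operation is a *search*. Given a set $X$ of cells and a disjoint list $Y$ of cells, a search finds the shortest prefix $Y'$ of $Y$ with $Z(X\cup Y')\ge z$, or reports that none exists. Searches are implemented by Lemma 1 and Fact 2.

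1. *Peeling.* Search with $X=\emptyset$ and $Y$ the remaining cells, remove the prefix found, and repeat. If more than $D/z$ prefixes are removed, return FAIL. Otherwise let $p$ be their number, $P$ the first of them, and $R$ the remaining cells.
2. *Building gauges.* Let $G_0$ be $P$ without its last cell. Given $G_j$, use two searches with $X=G_j$ to find two consecutive pieces at the start of $R$. If both exist, search with $X$ equal to their union and $Y=P$, call the result $G_{j+1}$, and repeat. Otherwise go to step 3. The list $R$ is not shortened in this step.
3. *Weighing.* For $i=j,j-1,\dots,0$, search with $X=G_i$ and $Y=R$. If a prefix is found, remove it from $R$ and set $e_i=1$. Otherwise set $e_i=0$. Return $pz+\sum_ie_i2^i$.

The subroutine also returns FAIL if $p=0$, or if it would need more than $D/z+1+4\log2z$ searches.

The full algorithm runs rounds $i=1,2,\dots$, with $B=2^{i-3}$ and $\eta=\varepsilon/(4i^2)$. Call $z\ge1$ a *candidate* if $\log2z\le B\delta_z^2$. There are finitely many candidates. Test the whole population $\lceil4B\log(1/\eta)\rceil$ times, and use Lemma 1 to decide for each candidate whether $z\le d$. If any candidates pass, choose one that maximizes $z\delta_z^2$ and run $\mathsf{Count}(z,\lceil Bz\delta_z^2\rceil,\eta)$. Stop as soon as a number is returned.

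### B. The non-adaptive scheme

For a finite set $\Lambda$ of positive integers, a *$\Lambda$-query* on a pool reports, without error, which $\lambda\in\Lambda$ are at most its number of defectives. Lemma 1 lets us simulate such queries.

We describe here the central subroutine, $\mathsf{Read}$, which finds $N=Z(S)$ for one pool $S$. Section VII assembles copies of it into the full scheme. It uses absolute integer constants $M_0\ge100$, $h$ and $C_0$, chosen sufficiently large in that order. Its parameters satisfy

$$|\Lambda|=k,\qquad z=\max\Lambda,\qquad\Lambda\subseteq[z-w,z],\qquad1\le w\le\frac{z}{2M_0}, \tag{3}$$

and it is intended for $z\le N\le z+w$.

Give the items of $S$ independent uniform labels in $[0,z)$, and identify a subset of $[0,z)$ with the items labelled in it. To *omit* $R$ is to make a $\Lambda$-query on $S\setminus R$. For each $\lambda$ this reveals whether
$$Z(R)\le r_\lambda:=N-\lambda .$$
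In the intended range, $0\le r_\lambda\le2w$.

**Definitions.**

1. *Kits.* Put $M_j=(2-(j+1)^{-2})M_{j-1}$ for $j\ge1$, and let $m\ge0$ be the least index with $M_m\ge3w$. Then
$$\tfrac23\,2^jM_0\le M_j\le2^jM_0,\qquad M_m\le M_0w\le z/2,\qquad 2^m\le2w. \tag{4}$$
The first kit is $[0,M_m)$. Cut $[0,M_0)$ into $h$ equal *cells*, and let $P_i$ be the union of the first $i$ cells. For $1\le j\le m$, the *weight* $U_j=[M_{j-1},M_j)$ is cut into four equal *slices*. Write $U_J=\bigcup_{j\in J}U_j$. The second kit is the translate of the first by $M_m$.
2. *Offsets.* An offset is the copy of $U_J\cup P_i$ in the second kit, for uniformly random $J\subseteq\{1,\dots,m\}$ and $i\in\{0,\dots,h\}$.
3. *Probes.* Let $R$ be disjoint from $[0,M_j)$. A *level-$j$ probe* of $R$ draws $J\subseteq\{1,\dots,j\}$ uniformly and omits $R\cup U_J\cup P_i$ for each $i=0,\dots,h$. It *hits* if, for some $\lambda$ and $i\ge1$, the answers at $i-1$ and $i$ differ.
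4. *Blocks.* Fix $\lambda^*\in\Lambda$ with at least $k/2$ elements of $\Lambda$ on each side of it, counting $\lambda^*$ on both sides. For $j<m$ put $t_j=\lfloor M_j/10\rfloor$. The level-$j$ blocks are
$$\{\lambda\in\Lambda:\ it_j\le\lambda^*-\lambda<(i+1)t_j\},\qquad i\ge0.$$
Choose positive integers $\mu_j,\kappa_j$ with the largest product such that some $\mu_j$ blocks have at least $\kappa_j$ elements each. Call these blocks *rich*.

**Test design.** All offsets and probes are drawn independently. There are three groups of queries.

- *Cell queries.* For each of $\lceil C_0w/k\rceil$ offsets $R$, omit $R$, and omit $R\cup X$ for each cell $X$ of the first kit.
- *Weight queries.* For each $j<m$, draw $\lceil C_0w\log(2w)/(\mu_jt_j)\rceil$ offsets. For each such offset $R$, make $\lceil t_j/\kappa_j\rceil$ level-$j$ probes of $R$, and as many of $R\cup X$ for each slice $X$ of $U_{j+1}$.
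- *Reading queries.* For each $j\le m$, make $\lceil C_0w/k\rceil$ level-$j$ probes of $\emptyset$.

**Decoding rule.** In the cell queries, find an offset and a $\lambda$ for which some cell changes the answer. Assign one defective to each cell that changes this answer, and none to the other cells.

Then proceed through $j=0,1,\dots,m$, with the counts of $U_1,\dots,U_j$ already assigned. Interpret a hit at $(\lambda,i)$ in a level-$j$ probe of $R$ as the equation

$$N-Z(R)=\lambda+Z(U_J)+Z(P_{i-1}). \tag{5}$$

If a level-$j$ probe of $\emptyset$ hits, return the resulting $N$. Otherwise find an offset $R$ such that $R$ and all four sets $R\cup X$ have a hit at level $j$. Subtracting their equations gives the counts of the four slices, and so that of $U_{j+1}$. If a required offset is missing, return $0$.

## IV. Main Results

### A. Achievability/Upper bounds

**Definition 1.** For $d\ge1$, let
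$$K_d(f)=\max_{1\le z\le d}z\delta_z^2,\qquad\Gamma_d(f)=\min_{1\le z\le d}\frac{d/z+\log2z}{\delta_z^2}.$$

Directly from the definition,

$$\frac d{K_d(f)}\le\Gamma_d(f)\le\frac{d\log4d}{K_d(f)}. \tag{6}$$

**Theorem 1.** *Let $0<\varepsilon\le1/3$. For every $\mathcal D$, the algorithm of Section III-A returns a wrong value with probability at most $\varepsilon$. If $f(d)>f(0)$, then with probability at least $1-\varepsilon$ it returns $d$ within*
$$O\!\left(\Gamma_d(f)\,\log\frac{d\log(\Gamma_d(f)+2)}{\varepsilon}\right)$$
*tests.*

Without adaptivity, the maximum over increments is replaced by an average.

**Definition 2.** The *energy* of $f$ and its binomial smoothing are
$$\mathcal E(x)=\sum_{y=1}^x\delta_y^2,\qquad\Phi_x(q)=\mathbb E\,\mathcal E(\mathrm{Bin}(x,q)).$$
For integers $0\le a<b$, let
$$V(f;a,b)=\max_{a<x\le b}\ \min_{0\le q\le1}\ \frac{x-a}{\Phi_x(q)-\Phi_a(q)} ,$$
where $x$ is an integer and a zero denominator gives $+\infty$.

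Conditioning on the last of $d$ Bernoulli trials gives

$$\Phi_d(q)-\Phi_{d-1}(q)=q\sum_y\pi_{d-1,q}(y-1)\,\delta_y^2=\frac1d\sum_y\pi_{d,q}(y)\,y\delta_y^2 . \tag{7}$$

In particular, $V(f;a,b)$ is finite exactly when $f(a+1)>f(0)$.

**Theorem 2.** *Let $0\le a<b$, $f(a+1)>f(0)$ and $0<\varepsilon\le1/3$. There is a non-adaptive scheme with*
$$O\big(V(f;a,b)\log^{11}(2b/\varepsilon)\big)$$
*tests that returns $d$ with probability at least $1-\varepsilon$, for every $\mathcal D$ with $a\le d\le b$.*

### B. Converse/Lower bounds

**Theorem 3.** *Let $\mathcal D$ be uniformly random given its size.*

*a) Let $1\le d\le n$. Suppose an adaptive algorithm returns the value $d$ within $T$ tests with probability at least $2/3$ when $|\mathcal D|=d$, and with probability at most $1/3$ when $|\mathcal D|=d-1$. Then*
$$T\ge\frac{d}{216\,K_d(f)}.$$

*b) If $1\le d\le n-2$, the same bound holds for an adaptive algorithm that is told $d$ and identifies $\mathcal D$ within $T$ tests with probability at least $2/3$.*

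*c) Let $0\le a<b\le n/2$. If a non-adaptive scheme with $T$ tests counts correctly with probability at least $2/3$ for each $d\in\{a,\dots,b\}$, then $T\ge c\,V(f;a,b)$.*

An infinite bound means that no such algorithm exists.

### C. Comparison between counting and identification

Theorems 1–3 and (6) show that counting takes $\tilde\Theta(d/K_d(f))$ adaptive tests and, for $n\ge2b$, $\tilde\Theta(V(f;a,b))$ non-adaptive tests. The following corollaries are proved in Appendix D.

**Corollary 1.** *Let $f(d)>f(0)$.*

*a) If $n\ge d+2$ and $T$ tests suffice to identify $\mathcal D$ with probability $2/3$ when $d$ is known, then $O\big(T\log(2d)\log(d\log(T+2)/\varepsilon)\big)$ adaptive tests suffice to count with error probability $\varepsilon\le 1/3$.*

*b) $K_d(f)\ge1/H(f)$, so $\tilde O(H(f)d)$ adaptive tests suffice to count.*

Under a coarse promise, the non-adaptive cost is governed by the total energy.

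**Corollary 2.** *We have $V(f;0,b)=\max_{1\le x\le b}x/\mathcal E(x)$. For all $a<b$,*
$$\frac{b-a}{\mathcal E(b)}\le V(f;a,b)\le\frac{2b\ln2b}{\mathcal E(a+1)}.$$

The linear gap model of [9] displays the different regimes.

**Corollary 3.** *Let $0\le\ell<u$ and $g=u-\ell$. Let $f$ be $0$ up to $\ell$, linear on $[\ell,u]$, and $1$ from $u$ on.*

*a) If $d\ge u$, then $K_d(f)=\Theta(u/g)$.*

*b) If $g\le\sqrt u$ and $2u\le a<b$, then*
$$V(f;a,b)=\Theta\!\left(\frac g{\log2g}\Big(\frac a{\sqrt u}+b-a\Big)\right).$$

Here are three instances, with $d=n^\theta$ for a fixed $0<\theta<1$. The identification costs are the non-adaptive ones of [2, Theorems 1 and 2, Corollary 1], with $d$ known.

- *Threshold tests* ($g=1$). Identification takes $\Theta(d\log n)$ tests. If $u=\lfloor a/2\rfloor$ and $a\le d\le 2a$, adaptive counting takes $O(\log^2d)$ tests. Non-adaptive counting takes $\tilde\Theta(\sqrt a+b-a)$.
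- *The linear function* ($\ell=0$, with true count $d=u$). Identification takes $\Theta(d^2\log n)$ tests, and the counting bound of [2] is $\tilde O(d^4)$. Adaptive counting in fact takes $\tilde\Theta(d)$ tests.
- *A wide gap* ($a=2u$, $b=2a$, $g=\lfloor\sqrt u\rfloor$). Taking $(i,j)=(\ell,u)$ shows $H(f)\le4/3$, so identification takes $\Theta(d\log n)$ tests. Non-adaptive counting takes $\tilde\Theta(d^{3/2})$. Here counting is the harder task.

**Remark.** Some logarithmic gap between Theorem 1 and Theorem 3a is unavoidable. For a threshold $u$ and $u\le d\le2u$ we have $d/K_d(f)=O(1)$, but distinguishing $u+1$ values takes $\Omega(\log u)$ binary outcomes. We do not determine the optimal logarithmic factors, and the exponent $11$ has not been optimized. Also, the algorithm of Theorem 1 is fully sequential, whereas that of [2] uses $O(\log d)$ stages.

## V. Intuition and Proof Sketches

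**Converse.** Make one random defective non-defective. A pool with $z$ defectives contains that item with probability $z/d$. If it does, its outcome distribution moves by a squared Hellinger distance of order $\delta_z^2$. So the test contributes about $z\delta_z^2/d$ towards distinguishing $d$ from $d-1$. An adaptive algorithm may hope to keep its pools at the best $z$. A non-adaptive one must average over the fluctuations of $z$ and over the possible values of $d$. By (7), the latter average telescopes to the expression in $V$.

**Adaptive achievability.** Each search removes exactly $z$ defectives. The difficulty is the remainder, which lies below the threshold. A set with exactly $z-2^j$ defectives turns the test into one with threshold $2^j$, and these gauges can be built one from another.

**Non-adaptive achievability.** The procedure of [2] records the fraction of positive outcomes among independent Bernoulli$(q)$ pools. Let $X\sim\mathrm{Bin}(d-1,q)$. Its cost is governed by
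$$\big(q\,\mathbb E[f(X+1)-f(X)]\big)^{-2},$$
whereas the converse allows $(q\,\mathbb E[\delta_{X+1}^2])^{-1}$. To close the gap we use pools whose defective counts differ by exactly known amounts.

The weights supply these amounts. They grow just slowly enough for their subset sums to leave no gaps, and just fast enough for there to be only $O(w)$ subsets. Each weight is measured against the smaller ones. The recursion takes place entirely in the decoder, because random offsets and probes contain the needed comparisons whatever the counts turn out to be.

## VI. Proof of Theorem 1

**Proposition 1.** *$\mathsf{Count}(z,D,\eta)$ can be implemented with $O\big((D/z+\log2z)\,\delta_z^{-2}\log(D/\eta)\big)$ tests so that the following holds. If $z\le d$, then with probability at least $1-\eta$ it returns $d$ or FAIL, and it returns $d$ if $d\le D$.*

*Proof.* By Lemma 1, a look-up with error at most $1/3$ costs $O(\delta_z^{-2})$ tests. By Fact 2, the stated budget makes all searches correct except with probability $\eta/2$. Fix $\min\{d,2D\}$ of the defectives. They occupy distinct cells except with probability $\binom{2D}2\eta/(4D^2)\le\eta/2$. Assume both good events.

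Suppose $d>2D$. At least $2D$ cells are occupied, and each removed prefix has at most $z$ occupied cells. So peeling can continue for at least $\lfloor2D/z\rfloor>D/z$ steps, and the subroutine returns FAIL.

Suppose $d\le2D$. Every cell now has at most one defective, so every successful search ends with exactly $z$ defectives in $X\cup Y'$. Peeling returns FAIL only if $d>D$. Otherwise $p\ge1$ and $d=pz+r$, where $r=Z(R)<z$.

We claim $Z(G_j)=z-2^j$. This holds for $j=0$. If it holds for $j$, each successful search with $X=G_j$ finds a piece with exactly $2^j$ defectives. When both pieces exist, their union has $2^{j+1}\le r<z$ defectives, and so $Z(G_{j+1})=z-2^{j+1}$.

Step 2 therefore ends with $2^j\le z$ and $r<2^{j+1}$, and step 3 finds the binary digits of $r$. These two steps use at most $4(j+1)\le4\log2z$ searches. ∎

We turn to the full algorithm. In a given round, the decision for candidate $z$ is wrong with probability at most
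$$e^{-2\log(1/\eta)\log2z}\le\eta^2z^{-2}.$$
These bounds sum to at most $\eta$. With Proposition 1, the probability that anything goes wrong in any round is at most $\sum_i\varepsilon/(2i^2)\le\varepsilon$. Assume nothing goes wrong. Then any returned value equals $d$.

Let $f(d)>f(0)$ and write $\Gamma=\Gamma_d(f)$. Let $B^*$ be the first value of $B$ at which some candidate $z\le d$ has $Bz\delta_z^2\ge d$. The minimizer in the definition of $\Gamma$ qualifies once $B\ge\Gamma$, and the first round has no candidates. So $1/4<B^*\le2\Gamma$. The algorithm stops by the round with $B=B^*$.

In earlier rounds $D\le d$. In the round with $B=B^*$, if the chosen $z$ was a candidate for $B^*/2$, then $B^*z\delta_z^2<2d$. If it was not, then $B^*\delta_z^2<2\log2z$. Thus $D\le\lceil2d\log2d\rceil$ throughout.

In every round $D/z+\log2z\le3B\delta_z^2$, so round $i$ costs $O(B\log(di/\varepsilon))$ tests. Summing over $B\le B^*$, for which $i=O(\log(\Gamma+2))$, proves the theorem. ∎

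## VII. Proof of Theorem 2

### A. Reading one pool

**Proposition 2.** *Under (3), $\mathsf{Read}$ makes $O((w/k)\log^3(2w))$ non-adaptive $\Lambda$-queries. If $z\le N\le z+w$, it returns $N$ with probability at least $3/4$.*

*Proof.* **Number of queries.** We have $k\le2w$ and $\kappa_j\le t_j$. For $j<m$, also $\mu_jt_j\le w+t_j\le2w$. So the ceilings in the design cost only constant factors. By (1),
$$\mu_j\kappa_j\ge\frac{k}{2(1+\ln k)}.$$
Each level therefore uses $O((w/k)\log^2(2w))$ queries, and $m\le\log2w$ by (4).

**Regular kits.** Put $A_j=Z([0,M_j))$. Call the first kit *regular* if:

- (i) each cell has at most one defective;
- (ii) $A_j\ge0.9M_j$ for $j\le m$;
- (iii) each slice of $U_{j+1}$ has at most $0.3M_j$ defectives, for $j<m$;
- (iv) $Z(U_{j+1})\le A_j$ for $j<m$.

Define regularity of the second kit in the same way.

Let $\nu=N/z\in[1,1.01]$. The count of a set of length $l$ has mean $\nu l$ and variance at most $\nu l$. Condition (i) fails with probability at most $M_0^2/h$. By Chebyshev's inequality, (ii) and (iii) fail at level $j$ with probability $O(1/M_j)$.

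The difference $A_j-Z(U_{j+1})$ is a sum of $N$ independent $\{0,\pm1\}$ variables. It has mean $\nu M_j/(j+2)^2$ and variance at most $2\nu M_j$. So (iv) fails at level $j$ with probability at most $2(j+2)^4/M_j$.

By (4), the failure probabilities for (ii)–(iv) sum to $O(1/M_0)$. Choose $M_0$, and then $h$, so that both kits are regular with probability at least $0.9$. From now on fix labels for which they are.

**Soundness.** By (i), if omitting one more cell changes the answer for $\lambda$, then the set omitted before had exactly $r_\lambda$ defectives. This justifies both the decoding of the cells and equation (5). So every value the decoder derives is correct, and it remains to show that it reaches $N$.

**Covering.** The intervals
$$I_J=[Z(U_J),\,Z(U_J)+A_0),\qquad J\subseteq\{1,\dots,j\},$$
cover $[0,A_j)$. This follows by induction, since by (iv) the interval $[0,A_j)$ and its translate by $Z(U_{j+1})$ cover $[0,A_{j+1})$. We draw two consequences.

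First, the counts $Z(P_i)$ take every integer value from $0$ to $A_0$, and $A_m>2w$. Applying this to the second kit, a random offset $R$ satisfies

$$\Pr(Z(R)=r)\ge\frac1{(h+1)2^m}\ge\frac cw\qquad\text{for each integer }r\in[0,2w]. \tag{8}$$

Second, a probe of $R$ hits exactly when $r_\lambda-Z(R)\in I_J$ for some $\lambda$. Each $I_J$ contains at most $h$ integers. So if $\kappa$ thresholds satisfy $0\le r_\lambda-Z(R)<A_j$, then

$$\Pr(\text{a level-}j\text{ probe of }R\text{ hits})\ge\frac\kappa{h2^j}\ge\frac\kappa{hM_j}. \tag{9}$$

**Cells.** By (8), an offset has $Z(R)\in\{r_\lambda:\lambda\in\Lambda\}$ with probability at least $ck/w$. Since $A_0>0$, some cell then changes an answer. For large $C_0$, the cells are decoded except with probability $1/20$.

**Weights.** Put $r^*=r_{\lambda^*}$, and let $j^*$ be the least $j$ with $r^*<0.9M_j$. Then $j^*\le m$. Fix $j<j^*$ and write $t=t_j$, so that $0.09M_j\le t\le0.1M_j$.

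Call an offset $R$ *good* if, for the index $i$ of some rich level-$j$ block,
$$r^*+(i-5)t\le Z(R)<r^*+(i-4)t .$$
This specifies $\mu_jt$ distinct integers. They are non-negative because $r^*\ge0.9M_j$. They are at most $2w$ because $r^*+it\le r_\lambda$ for any $\lambda$ in block $i$. By (8), an offset is good with probability at least $c\mu_jt/w$.

For a good offset, every $\lambda$ in the corresponding block satisfies $4t<r_\lambda-Z(R)<6t$. Each slice $X$ of $U_{j+1}$ has $Z(X)\le4t$ by (iii), and $6t\le A_j$ by (ii). So (9) applies with $\kappa=\kappa_j$ to $R$ and to all four sets $R\cup X$. Independently, each of these five sets has a hit with probability at least $1-e^{-0.09/h}$.

Thus each offset yields the count of $U_{j+1}$ with probability $\Omega(\mu_jt/w)$, independently of the other offsets. For large $C_0$, all offsets at level $j$ fail with probability at most $1/(40w)$. Since $m\le2w$, all levels $j<j^*$ succeed except with probability $1/20$.

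**Reading.** The at least $k/2$ thresholds $\lambda\ge\lambda^*$ satisfy $0\le r_\lambda\le r^*<A_{j^*}$. By (9) and (4), a level-$j^*$ probe of $\emptyset$ hits with probability $\Omega(k/w)$. For large $C_0$, one of these probes hits except with probability $1/20$.

The total failure probability is at most $1/10+3/20=1/4$. ∎

### B. From pools to the population

We need a substitute for $\mathsf{Read}$ when the thresholds are small. We also need to express the population through pools of one prescribed size. The next two lemmas are proved in Appendix B.

**Lemma 2.** *Let $z\in\Lambda$ and let $M\ge z$ be an integer. Then $O(M^4)$ non-adaptive $\Lambda$-queries find $Z(S)$ with probability at least $3/4$ whenever $z\le Z(S)\le M$.*

**Lemma 3.** *Let $0<\rho\le1$ and let $\xi$ be a positive integer. There are at most $1/\rho+2\xi$ sets $S_i\subseteq[0,1)$, each of length $\rho$, and integers $c_i$, such that $\sum_ic_i\mathbf 1_{S_i}=1$ outside a set of length at most $2^{-\xi}$.*

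Say that a scheme *counts on* a set $I$ with error $\eta$ if the following holds for every $\mathcal D$ with probability at least $1-\eta$: its output is at most $d$, and equals $d$ if $d\in I$. Taking the largest output of several such schemes counts on the union of their sets, and the errors add.

Put $\gamma=1/(8M_0)$. For integers $1\le s\le x$ and a non-empty $\Lambda\subseteq\{1,\dots,x\}$, write

$$k=|\Lambda|,\quad z=\max\Lambda,\quad\beta=z-\min\Lambda,\quad v=1+\beta+\frac{zs}x+\sqrt{\frac{z(x-z)}x}. \tag{10}$$

Note that $k\le v\le3z$.

**Proposition 3.** *Suppose $\beta\le\gamma z$ and $L\ge\log2x$. There is a non-adaptive scheme with $O\big(\frac{xv}{zk}L^6\big)$ $\Lambda$-queries that counts on $[x,x+s]$ with error $2^{-L}$.*

*Proof.* Split $[x,x+s]$ into $1/\gamma$ real intervals of length $\gamma s$. It suffices to count on one of them, $I=[x',x'+\gamma s]$, with error $\gamma2^{-L}$. The constants $C_1,C_2,C_3$ below are chosen large in that order. Put $\xi=\lceil C_1L\rceil$.

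Give all items independent uniform labels in $[0,1)$. Take the pools $S_i$ of Lemma 3, for a value $\rho\ge1/(2x)$ specified below. Query each $S_i$. Also estimate $Z(S_i)$ by the most frequent output of $O(\xi)$ independent runs of $\mathsf{Read}$, or of Lemma 2. When $Z(S_i)$ is in the admissible range of that subroutine, the estimate is wrong with probability at most $e^{-\xi}$. Output the combination $\sum_ic_i\hat Z(S_i)$ of the estimates if it lies in $I$ and all $Z(S_i)\ge z$. Otherwise output $0$.

If $d>\max I$, the output is always less than $d$. So assume $d\le\max I\le2x$. Except with probability
$$2x\,2^{-\xi}+3(2x+2\xi)e^{-\xi}\le\gamma2^{-L},$$
the following three statements hold:

- no defective lies in the exceptional set of Lemma 3, so $\sum_ic_iZ(S_i)=d$;
- each $Z(S_i)\sim\mathrm{Bin}(d,\rho)$ obeys the deviation bound of Fact 1;
- every estimate in the admissible range is correct.

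It remains to choose $\rho$ so that the deviation bound keeps each $Z(S_i)$ at most the top of the admissible range, and at least $z$ if $d\in I$.

*Case 1: $z\ge C_2L$.* Put
$$\tau=\min\{3v,2\sqrt z\},\qquad\Delta=2\tau\sqrt\xi+2\xi,\qquad\rho=\min\{1,(z+\Delta)/x'\}.$$
For large $C_2$ we have $\Delta\le\gamma z$. Then $\rho\le2z/x$ and $1-\rho\le(x+s-z)/x$, so
$$d\rho(1-\rho)\le\min\{4z,\ 4v^2+4v\}\le\tau^2 .$$
Hence $|Z(S_i)-d\rho|\le\Delta$. It follows that $Z(S_i)\le z+w$, where
$$w=\max\{\beta,\ 2\Delta+2\gamma zs/x\}.$$
We have $1\le w\le4\gamma z$, so (3) holds, and $w=O(vL)$. If $d\in I$, then either $\rho=1$ and $Z(S_i)=d\ge z$, or $d\rho\ge z+\Delta$ and again $Z(S_i)\ge z$. We use $\mathsf{Read}$. There are $O(xL/z)$ pools, and each takes $O((v/k)L^5)$ queries.

*Case 2: $z<C_2L$.* Put $\rho=\min\{1,C_3L/x\}$, so that $d\rho\le2C_3L$. For large $C_3$, the deviation bound gives $Z(S_i)\le3C_3L$. If $d\in I$, then either $\rho=1$ or $d\rho\ge C_3L$, and in both cases $Z(S_i)\ge z$. We use Lemma 2. There are $O(xL/z)$ pools, and each takes $O(L^5)$ queries. This suffices because $k\le v$. ∎

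### C. Choosing the thresholds

Write $V=V(f;a,b)$. The next lemma, proved in Appendix C, relates the cost in Proposition 3 to $V$.

**Lemma 4.** *Let $V<\infty$, $a<x\le b$, $s=x-a$ and $L\ge\log2x$. There is a non-empty $\Lambda\subseteq\{1,\dots,x\}$ such that, in the notation (10) and with $\delta=\min_{\lambda\in\Lambda}\delta_\lambda$,*
$$\beta\le\gamma z,\qquad\delta>0,\qquad\frac{xv}{zk\delta^2}=O(VL^3).$$

To prove Theorem 2, put $L=2\log(2b/\varepsilon)$. For each $s=1,2,4,\dots$ with $x=a+s\le b$, apply Proposition 3 to the set $\Lambda$ of Lemma 4. There are at most $\log2b$ intervals $[a+s,a+2s]$, and they cover $\{a+1,\dots,b\}$. Return the largest of $a$ and all the outputs. With exact $\Lambda$-queries, this is correct for $a\le d\le b$ except with probability $2^{-L}\log2b\le\varepsilon/2$.

Now simulate each $\Lambda$-query by $\lceil CL/\delta^2\rceil$ tests. Since $v\le3z$, there are $O(bL^7)$ pairs of a query and a threshold in all. By Lemma 1, for large $C$ they are all decided correctly except with probability $\varepsilon/2$. Each $s$ costs
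$$O\!\left(\frac{xv}{zk}L^6\cdot\frac L{\delta^2}\right)=O(VL^{10})$$
tests, and the total is $O(VL^{11})$. ∎

## VIII. Proof of Theorem 3

We may assume that the algorithm makes exactly $T$ tests, by truncating it or adding empty pools.

**Lemma 5.** *Let $\mathcal D$ be a uniformly random set of size $d$, and let $j$ be a uniformly random element of it. Let $A$ be an event determined by $\mathcal D$, the algorithm's random seed and the outcomes. Suppose $A$ has probability at least $2/3$ when the defective set is $\mathcal D$, and at most $1/3$ when it is $\mathcal D\setminus\{j\}$. Let $Z_t=|S_t\cap\mathcal D|$, where $S_t$ is the $t$-th pool. Then, in the run on $\mathcal D$,*
$$\frac1d\sum_{t=1}^T\mathbb E\big[Z_t\delta_{Z_t}^2\big]\ge\frac1{216}.$$

*Proof.* Fix $\mathcal D$, $j$ and the seed. Let $P$ and $Q$ be the laws of the outcome sequence $y$ under $\mathcal D$ and $\mathcal D\setminus\{j\}$. Put
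$$\psi_t=\mathbf 1\{j\in S_t\}\,\delta_{Z_t}^2,\qquad\Psi=\sum_t\psi_t .$$
Each $\psi_t$ is a function of $y_1,\dots,y_{t-1}$.

Define a law $Q'$ step by step. At step $t$ it generates the outcome as $Q$ does if $\psi_1+\dots+\psi_t\le1/36$, and as $P$ does otherwise. Then $Q'(y)=Q(y)$ whenever $\Psi(y)\le1/36$.

Let $\alpha_t$ be the affinity between the conditional laws of $P$ and $Q'$ at step $t$. By (2), $\alpha_t=\cos\sqrt{\psi_t}\ge1-\psi_t/2$ in the first case, and $\alpha_t=1$ in the second. So $\prod_t\alpha_t\ge71/72$ for every $y$. Summing over $y_T,y_{T-1},\dots,y_1$ in turn shows that
$$\sum_y\frac{\sqrt{P(y)Q'(y)}}{\prod_t\alpha_t}=1 .$$
Hence $P$ and $Q'$ have affinity at least $71/72$, and their total variation distance is at most $\sqrt{1-(71/72)^2}<1/6$. Therefore
$$P(A)\le P(\Psi>1/36)+Q(A)+1/6 .$$

Average over $\mathcal D$, $j$ and the seed. Markov's inequality gives $\mathbb E\Psi\ge1/216$. In the run on $\mathcal D$, the item $j$ remains uniform in $\mathcal D$ given the seed and the outcomes. So $\mathbb E\psi_t=\mathbb E[Z_t\delta_{Z_t}^2]/d$. ∎

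*Part a).* Let $A$ be the event that the output is $d$. The set $\mathcal D\setminus\{j\}$ is uniform of size $d-1$, so Lemma 5 applies. Now use $Z_t\delta_{Z_t}^2\le K_d(f)$.

*Part b).* Let $A$ be the event that the output is $\mathcal D$. In the run on $\mathcal D\setminus\{j\}$, the item $j$ is uniform among the other $n-d+1\ge3$ items, independently of the seed and the outcomes. So $A$ has probability at most $1/3$ there, and we conclude as in part a).

*Part c).* Let $d\le b\le n/2$. For a fixed pool $S$ of size $qn$, Fact 1 gives
$$\Pr(Z(S)=y)=\pi_{d,q}(y)\,\frac{\pi_{n-d,q}(qn-y)}{\pi_{n,q}(qn)}\le C\,\pi_{d,q}(y).$$
Put $q_t=|S_t|/n$. Since the scheme is non-adaptive, the pools are independent of $\mathcal D$, and their law does not depend on $d$. Lemma 5 and (7) give, for each $a<d\le b$,
$$\frac1{216}\le C\sum_t\mathbb E\big[\Phi_d(q_t)-\Phi_{d-1}(q_t)\big].$$
Summing over $a<d\le x$ gives
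$$\frac{x-a}{216}\le CT\max_q\big(\Phi_x(q)-\Phi_a(q)\big).$$
This holds for every $a<x\le b$, so $T\ge cV(f;a,b)$. ∎

## Appendix A. Proof of Lemma 1

The maximum likelihood rule for deciding between $\mathrm{Bin}(t,f(z-1))$ and $\mathrm{Bin}(t,f(z))$ can be taken to compare the number of positive outcomes with a cutoff. Its two error probabilities sum to at most the affinity of these distributions. By (2), this affinity is $(\cos\delta_z)^t\le e^{-t\delta_z^2/2}$. Since $f$ is monotone, the error probability is no larger when $Z(S)<z-1$ or $Z(S)>z$. ∎

## Appendix B. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Assign the items of $S$ independently and uniformly to $2M^2$ cells arranged in a cycle, and query every arc of cells. With probability at least $3/4$, no cell holds two defectives. Since $Z(S)\ge z$, a cell is then occupied exactly when some arc starting at it has at least $z$ defectives, while the same arc without that cell has fewer than $z$. Return the number of such cells. ∎

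*Proof of Lemma 3.* Start with $\lfloor1/\rho\rfloor$ consecutive intervals of length $\rho$. The remaining interval $R_0$ has length less than $\rho$ and is disjoint from $[0,\rho)$. For $i=1,\dots,\xi$, split $R_{i-1}$ into halves $R_i$ and $R_i'$, and put $B_i=[0,\rho-|R_i|)$. The sets $B_i\cup R_i$ and $B_i\cup R_i'$ have length $\rho$, and
$$\mathbf 1_{R_{i-1}}=2\cdot\mathbf 1_{R_i}+\mathbf 1_{B_i\cup R_i'}-\mathbf 1_{B_i\cup R_i}.$$
By iteration, $\mathbf 1_{R_0}-2^\xi\mathbf 1_{R_\xi}$ is an integer combination of $2\xi$ such indicators. The exceptional set is $R_\xi$. ∎

## Appendix C. Proof of Lemma 4

Let $q$ maximize $\Phi_x(q)-\Phi_a(q)$, and call the maximum $F$. Then $F\ge s/V>0$, and so $q>0$. Let $X_i$ be the number of successes in the first $i$ of a sequence of independent Bernoulli$(q)$ trials. Then

$$F=\sum_{y=1}^xp(y)\delta_y^2,\qquad p(y)=\Pr(X_a<y\le X_x)=q\sum_{i=a}^{x-1}\pi_{i,q}(y-1). \tag{11}$$

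We first find a set $Y\subseteq\{1,\dots,x\}$ with $\sum_{y\in Y}\delta_y^2>0$ such that

$$\frac{xv}z\le CLV\sum_{y\in Y}\delta_y^2\qquad\text{for every non-empty }\Lambda\subseteq Y. \tag{12}$$

Let $C_4$ be a large constant.

*Case 1: $s\ge x/2$ or $qx\le C_4L$.* Here $p(y)\le\min\{1,qs\}=O(Ls/x)$. Take $Y=\{1,\dots,x\}$. Then (11) gives $x=O(LV\sum_{y\in Y}\delta_y^2)$, and (12) follows from $v\le3z$.

*Case 2: $s<x/2$ and $qx>C_4L$.* Put
$$\sigma^2=xq(1-q),\qquad W=1+qs+\sigma,\qquad\Delta=2\sigma\sqrt{5L}+10L,$$
and take $Y=[qa-\Delta,\,qx+\Delta]\cap\{1,\dots,x\}$.

For $y\notin Y$, Fact 1 gives $p(y)\le2e^{-5L}\le2(2x)^{-5}$. Also, for every $1\le y\le x$, the choice of $q$ and (7) give
$$F\ge\Phi_x(y/x)-\Phi_{x-1}(y/x)\ge\frac{\delta_y^2}{x}\,\pi_{x,y/x}(y)\ge\frac{\delta_y^2}{2x^2},$$
because a mode has probability at least $1/(x+1)$. So the terms of (11) outside $Y$ contribute at most $F/2$.

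Since $a>x/2$, Fact 1 and (11) give $p(y)\le Cqs/(1+\sigma)$. Together with $p(y)\le1$, this gives $p(y)=O(qs/W)$. Hence

$$\frac Wq=O\Big(V\sum_{y\in Y}\delta_y^2\Big). \tag{13}$$

For large $C_4$ we have $\Delta\le qx/4$, and so $Y\subseteq[qx/4,2qx]$. For any non-empty $\Lambda\subseteq Y$ it follows that
$$\beta\le qs+2\Delta,\qquad\frac{zs}x\le2qs,\qquad\frac{z(x-z)}x\le2q\big(x(1-q)+qs+\Delta\big)=O(W^2L).$$
Thus $v=O(WL)$ and $xv/z=O(WL/q)$. With (13), this proves (12).

It remains to choose $\Lambda$. The intervals $[(1+\gamma)^i,(1+\gamma)^{i+1})$ split $Y$ into $O(L)$ parts. Keep a part on which $\sum\delta_y^2$ is largest. Every non-empty subset of it satisfies $\beta\le\gamma z$. Order this part by decreasing $\delta_y$. By (1), for some $k$ its first $k$ elements form a set $\Lambda$ with
$$k\delta^2\ge\frac c{L^2}\sum_{y\in Y}\delta_y^2 .$$
Combining this with (12) proves the lemma. ∎

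## Appendix D. Proofs of the Corollaries

*Proof of Corollary 1.* Part a) follows from Theorem 3b, (6) and Theorem 1.

For part b), fix $0\le i<j\le d$. Some $z\in\{i+1,\dots,j\}$ satisfies $f(z)-f(z-1)\ge(f(j)-f(i))/(j-i)$. Since $\sin^2$ is $1$-Lipschitz, $\delta_z\ge f(z)-f(z-1)$. Hence
$$K_d(f)\ge(i+1)\Big(\frac{f(j)-f(i)}{j-i}\Big)^2 .$$
At the pair $(i,j)$ that defines $H(f)$, the right side is at least $1/H(f)$. ∎

*Proof of Corollary 2.* The formula for $a=0$ holds because $\Phi_0=0$ and $\max_q\Phi_x(q)=\mathcal E(x)$. The lower bound follows from $\Phi_b-\Phi_a\le\mathcal E(b)$.

For the upper bound, recall that $\int_0^1\pi_{d-1,q}(y-1)\,dq=1/d$ for $1\le y\le d$. By (7), for $a<d\le b$,
$$\int_{1/(2b)}^1\big(\Phi_d(q)-\Phi_{d-1}(q)\big)\frac{dq}q\ge\mathcal E(d)\Big(\frac1d-\frac1{2b}\Big)\ge\frac{\mathcal E(a+1)}{2b}.$$
Sum over $a<d\le x$. The measure $dq/q$ has total mass $\ln2b$ on this range, so some $q$ satisfies
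$$\Phi_x(q)-\Phi_a(q)\ge\frac{(x-a)\,\mathcal E(a+1)}{2b\ln2b}. \qquad\blacksquare$$

*Proof of Corollary 3.* For $1\le i\le g$,
$$\delta_{\ell+i}=\int_{(i-1)/g}^{i/g}\frac{dp}{2\sqrt{p(1-p)}}=\Theta\Big(\big(g\min\{i,g+1-i\}\big)^{-1/2}\Big),$$
and all other increments vanish. This gives part a), with the maximum attained up to constants at $z=u$. It also gives $\mathcal E(u)=\Theta(\log(2g)/g)$.

For part b), let $\ell<y\le u$ and $d>a$. Then $3u/4\le y\le d/2$. By Fact 1,
$$\max_q\pi_{d,q}(y)=\pi_{d,y/d}(y)=\Theta(u^{-1/2}).$$
So (7) gives $\Phi_d(q)-\Phi_{d-1}(q)=O(\mathcal E(u)\sqrt u/a)$ for all $q$.

Conversely, take $q=u/a\le1/2$ and $a<d\le a+a/\sqrt u$. Then $|dq-y|\le2\sqrt u$. Bounding relative entropy by $\chi^2$ divergence,
$$\ln\frac{\pi_{d,y/d}(y)}{\pi_{d,q}(y)}\le\frac{(dq-y)^2}{dq(1-q)}\le8 .$$
For these $d$, therefore, $\Phi_d(q)-\Phi_{d-1}(q)=\Omega(\mathcal E(u)\sqrt u/a)$.

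Finally, $\Phi_x(q)-\Phi_a(q)$ is non-decreasing in $x$ and at most $\mathcal E(u)$. Hence
$$\max_q\big(\Phi_x(q)-\Phi_a(q)\big)=\Theta\Big(\mathcal E(u)\min\Big\{1,\frac{(x-a)\sqrt u}a\Big\}\Big).$$
Substituting into Definition 2 proves part b). ∎
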